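# ORTHONORMAL BASES SHARING THE CONVOLUTION PROPERTY OF LAGUERRE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthonormal bases of $L_2([0,\infty))$ in which convolution with every basis function is a band matrix are examined. The Laguerre basis is the standard example. It is shown that there are only two types. In the first, the Laplace transforms of the basis span all strictly proper rational functions with poles in a fixed set. In the second, they span a subspace of finite codimension among the polynomials in a conformal map of the half-plane onto the inside of an ellipse, a parabola or a strip. Both types occur. In particular, the orthogonalized convolution powers of $\sin t/t$ form such a basis, and their three-term recurrence is found explicitly. If the indices add under convolution with an error of at most $r$, the basis is rational and has at most $r$ distinct poles. This bound is attained.

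**Key Words**—System identification, cascade connection, Laguerre functions, orthonormal bases, convolution, band matrices, conformal mapping.

## 1. Introduction

Orthogonal expansions are used to identify both the nonlinear and the linear parts of block-oriented systems. For linear parts, a cascade connection convolves the impulse responses, and so it matters how a basis behaves under convolution. The Laguerre functions $l_n(t)=e^{-t/2}L_n(t)$ obey

$$l_m*l_n=l_{m+n}-l_{m+n+1}. \tag{1}$$

Greblicki and Pawlak (1994), who recover nonlinearities with these functions, point to this additive form as a reason for their popularity. Citing Dooge (1965) and Holland (1969), they remark that no other orthonormal system has it.

Rule (1) prescribes both the indices and the coefficients. Its practical value comes from a weaker property. A filter with a finite Laguerre expansion acts on Laguerre coefficients as a band matrix, and so does its adjoint, which is correlation with the same impulse response. Rational bases with periodically repeated poles (Heuberger et al., 1995; Ninness and Gustafsson, 1997) also have this property. We ask which orthonormal bases have it.

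One might expect only rational bases. In Sec. 3, we show that the Laguerre system is the circular member of a family indexed by conics, whose other members are not rational. In Sec. 4, we prove the main result, which says that there is no third type. Nothing is assumed there beyond orthonormality, completeness and the band structure. In Sec. 5, we determine what happens when the indices are required to add approximately.

The closest earlier work concerns polynomials orthogonal over a given curve or domain. Short recurrences characterize ellipses in several such settings; see Duren (1965), Putinar and Stylianopoulos (2007), Khavinson and Stylianopoulos (2010) and, for harmonic measure, Dovgoshei (2001). The elliptic case of our Theorem 1 is Dovgoshei's recurrence with the base point of the harmonic measure moved to the boundary. Those results are tied to the Khavinson–Shapiro conjecture on polynomial solutions of the Dirichlet problem, recently proved for bounded planar domains (Shao and Zhan, 2026; see also arXiv:2612.47130). They all start from a domain and its polynomials. In our problem there is no given domain, the algebra spanned by the basis need not be finitely generated, and the transfer functions need not be bounded. Iserles and Webb (2020) study the analogous question for differentiation on the whole line.

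Three ideas in the proofs are borrowed. The first is that commuting operators of finite order define an algebraic curve (Burchnall and Chaundy, 1923). The second is Kronecker's argument for Hankel operators of finite rank. The third is the alternating sum over a group generated by two involutions, known from random walks (Fayolle et al., 1999) and from the "lightning bolts" of Lundberg (2009).

## 2. Preliminaries

Functions are complex valued, and $(f*g)(t)=\int_0^tf(t-u)g(u)\,du$. Let $\{\phi_n;\ n=0,1,\dots\}$ be an orthonormal basis of $L_2([0,\infty))$ such that every $\phi_m*\phi_n$ is square integrable. Put

$$c_{mn}^k=\langle\phi_m*\phi_n,\phi_k\rangle .$$

We call the basis *banded* if, for every $m$, there is a number $w_m$ such that

$$c_{mn}^k=0\quad\text{whenever}\quad |k-n|>w_m. \tag{2}$$

The Laplace transform maps $L_2([0,\infty))$ unitarily onto the Hardy space $H^2$ of the half-plane $\Pi=\{\operatorname{Re}s>0\}$, with the measure $d\omega/2\pi$ on the imaginary axis. We identify functions in $H^2$ with their boundary values. For a function $U$ on the axis, $U^*$ denotes its complex conjugate. If $P$ is the orthogonal projection of $L_2(i\mathbb R)$ onto $H^2$, then

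$$L_2(i\mathbb R)=H^2\oplus(H^2)^*,\qquad U=PU+(P(U^*))^*. \tag{3}$$

Let $\Phi_n$ be the transform of $\phi_n$. Let $\mathcal A_n$ be the span of $\Phi_0,\dots,\Phi_{n-1}$, and let $\mathcal A=\bigcup_n\mathcal A_n$.

Suppose that the basis is banded. Then $\mathcal A$ is an algebra. Moreover, $\langle F^*\Phi_n,\Phi_k\rangle=\langle\Phi_n,F\Phi_k\rangle$ for $F\in\mathcal A$. Hence, by (2) and (3), for each $F\in\mathbb C+\mathcal A$ there is $w$ such that, for all $n$,

$$F\mathcal A_n\subset\mathcal A_{n+w},\qquad F^*\mathcal A_n\subset\mathcal A_{n+w}+\mathcal A^*. \tag{4}$$

In particular, $\mathcal R=\mathbb C+\mathcal A+\mathcal A^*$ is an algebra of functions on the axis.

We shall also use the Takenaka–Malmquist system with poles $-a_0,-a_1,\dots$, where $\operatorname{Re}a_j>0$:

$$\Phi_n(s)=\frac{\sqrt{2\operatorname{Re}a_n}}{s+a_n}B_n(s),\qquad B_n(s)=\prod_{j<n}\frac{s-\bar a_j}{s+a_j}. \tag{5}$$

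It is orthonormal. Its space $\mathcal A_n$ consists of the strictly proper rational functions with denominator $\prod_{j<n}(s+a_j)$, and the orthogonal complement of $\mathcal A_n$ is $B_nH^2$. The system is therefore complete if some pole is repeated infinitely often.

Other standard facts are collected in Appendix A.

## 3. Bases Generated by Conics

Let

$$Q(z)=|z|^2-2\operatorname{Re}(\beta z^2+\gamma z),\qquad |\beta|\le\tfrac12,\quad\gamma\ne0. \tag{6}$$

The convex region $\{Q<0\}$ has the origin on its boundary. It is a disc for $\beta=0$, the inside of an ellipse for $0<|\beta|<1/2$, and the inside of a parabola or a strip for $|\beta|=1/2$. By a *conic map* we mean a conformal map $\Psi$ of $\Pi$ onto such a region with $\Psi(\infty)=0$.

By reflection, $\Psi$ is holomorphic at every boundary point of $\Pi$ that has a finite image, and so $\Psi(s)=O(1/|s|)$ at infinity. For a strip, $\Psi=c_1\log\mu(s)+c_2$, and for a parabola, $\Psi=c_1(\operatorname{arcosh}\mu(s))^2+c_2$, where $\mu$ is a Möbius map. Thus $\Psi$ has at most two singular points on the axis, and it grows there at most like a squared logarithm. Consequently, $\Psi^n\in H^2$ for all $n\ge1$.

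We denote by $\mathcal P_n$ the span of $\Psi,\dots,\Psi^n$, and put $\mathcal P=\bigcup_n\mathcal P_n$.

**Theorem 1.** Let $\Psi$ be a conic map, and let $\psi$ be its inverse Laplace transform. Let $\phi_0,\phi_1,\dots$ be obtained by orthonormalizing $\psi,\ \psi*\psi,\ \psi*\psi*\psi,\dots$. Then $\{\phi_n\}$ is a basis of $L_2([0,\infty))$, and

$$c_{mn}^k=0\quad\text{unless}\quad |m-n|-1\le k\le m+n+1. \tag{7}$$

In particular, the basis is banded. The function $\Psi$ is rational if and only if $\beta=0$.

*Proof.* On the axis we have

$$\Psi\Psi^*=\beta\Psi^2+\gamma\Psi+\bar\beta(\Psi^*)^2+\bar\gamma\Psi^*. \tag{8}$$

Let $\mathcal T_n$ be the space of polynomials in $\Psi,\Psi^*$ of degree at most $n$ without a constant term. Owing to (8),

$$\dim\mathcal T_n\le\binom{n+2}2-1-\binom n2=2n.$$

The space $\mathcal T_n$ contains $\mathcal P_n+\mathcal P_n^*$, whose dimension is $2n$ by (3). Hence,

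$$\mathcal T_n=\mathcal P_n\oplus\mathcal P_n^*. \tag{9}$$

Now $\Phi_m\Phi_n\in\mathcal P_{m+n+2}$, which gives the upper bound in (7). In turn, $c_{mn}^k=\langle\Phi_n,P(\Phi_m^*\Phi_k)\rangle$, and $P(\Phi_m^*\Phi_k)\in\mathcal P_{m+k+2}$ by (9). Thus $c_{mn}^k=0$ for $n>m+k+1$. Symmetry in $m$ and $n$ gives (7).

To verify completeness, let $U\in H^2$ be orthogonal to $\mathcal P$. By (3) and (9), it is orthogonal to every $\mathcal T_n$. The finite measure $U\Psi^*d\omega$ therefore annihilates all polynomials in $\operatorname{Re}\Psi$ and $\operatorname{Im}\Psi$.

For a parabola, let $y(\omega)$ be the coordinate of $\Psi(i\omega)$ perpendicular to the axis of the parabola. In the other cases, let $y=(\operatorname{Re}\Psi,\operatorname{Im}\Psi)$. The map $y$ is one-to-one and has at most logarithmic singularities, so $e^{\varepsilon|y|}\Psi\in L_2$ for some $\varepsilon>0$. The image of our measure under $y$ thus has an exponential moment, while all its polynomial moments vanish. It is consequently zero, and $U=0$.

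Finally, if $\beta=0$, then $\Psi(s)=c/(s+a)$. Conversely, let $\Psi$ be rational. Then $\Psi^*$ is the rational function $\overline{\Psi(-\bar s)}$, which is finite at the poles of $\Psi$. Comparing the orders in (8) at such a pole gives $\beta=0$. This completes the proof.

*Remark 1:* The disc gives the Laguerre functions, up to a change of scale and a modulation. For an ellipse, $\Psi$ is holomorphic in a neighborhood of the closed half-plane, including infinity. Every $\phi_n$ then decays exponentially and is the impulse response of a stable system.

**Example 1.** The transform of $\psi(t)=\sin t/t$ is $\arctan(1/s)$, which maps $\Pi$ onto the strip $0<\operatorname{Re}z<\pi/2$. Here $\beta=-1/2$ and $\gamma=\pi/2$. The resulting basis is real, starts with $\phi_0(t)=\sqrt{2/\pi}\,\sin t/t$, and satisfies

$$\psi*\phi_n=u_n\phi_{n+1}+b_n\phi_n-\frac n{n+1}u_{n-1}\phi_{n-1},$$

where

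$$u_n=\frac{\pi(n+2)\sqrt{(n+1)(n+2)}}{2(2n+3)},\qquad b_n=\frac{\pi(n+1)^2}{(2n+1)(2n+3)}. \tag{10}$$

To see this, let $M$ be the tridiagonal matrix of convolution with $\psi$. Write $M_{n+1,n}=u_n>0$, $M_{nn}=b_n$ and $M_{n,n+1}=\rho_nu_n$. By (8), $P(\Psi^*\Psi)=(\pi\Psi-\Psi^2)/2$, which yields $b_0=\pi/3$ and $\rho_0=-1/2$. Again by (8),

$$2M^TM+M^2+(M^T)^2=\pi(M+M^T).$$

The entries $(n+2,n)$ give $\rho_{n+1}(2+\rho_n)=-1$, whence $\rho_n=-(n+1)/(n+2)$. The entries $(n+1,n)$ and $(n,n)$ then give

$$(2n+5)b_{n+1}=(2n+1)b_n+\pi,\qquad \frac{u_n^2}{n+2}-\frac{n\,u_{n-1}^2}{(n+1)^2}=b_n(\pi-2b_n).$$

Formulas (10) follow by induction.

## 4. Classification of Banded Bases

We can now state the main result.

**Theorem 2.** Let $\{\phi_n\}$ be a banded orthonormal basis of $L_2([0,\infty))$. Then exactly one of the following holds.

(a) There is a nonempty, at most countable set $S\subset\{\operatorname{Re}s<0\}$ such that $\mathcal A$ consists of all strictly proper rational functions with poles in $S$.

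(b) There is a conic map $\Psi$ with $\beta\neq0$ such that $\mathcal A$ is a subalgebra of finite codimension in $\mathcal P$.

Every such set $S$ and every such map $\Psi$ occurs.

*Proof.* Let $K$ be the field of fractions of $\mathcal A$. Its elements are meromorphic in $\Pi$. By (A1), we can also regard them as functions defined almost everywhere on the axis.

*Step 1. The field $K$ belongs to a curve.* Take a nonzero $F\in\mathcal A$, and let $w$ satisfy the first inclusion in (4). Suppose that $G_1,\dots,G_\nu\in\mathcal A_c$ are linearly independent over $\mathbb C(F)$. The functions $F^jG_i$, $0\le j<n$, are then $\nu n$ independent elements of $\mathcal A_{c+nw}$. Letting $n\to\infty$, we get $\nu\le w$.

The span of $\mathcal A$ over $\mathbb C(F)$ is thus a finite-dimensional algebra without zero divisors. It is therefore a field, namely $K$, and

$$[K:\mathbb C(F)]\le w. \tag{11}$$

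Hence $K$ is the field of meromorphic functions on a compact Riemann surface $X$.

*Step 2. Conjugation enlarges $K$ at most twofold.* Let $\mathcal K$ be the span of $\mathbb C+\mathcal A^*$ over $K$. We claim that

$$\dim_K\mathcal K\le2. \tag{12}$$

Let $F_1=1,F_2,\dots,F_d\in\mathbb C+\mathcal A$ be such that $F_1^*,\dots,F_d^*$ are independent over $K$. Let $w$ satisfy (4) for all $F_i$, and put

$$W_n=\sum_{i=1}^dF_i^*\mathcal A_n,\qquad V=W_{n+w}\cap\mathcal A^*.$$

Clearly $\dim W_n=dn$. Since $\mathcal A_{n+w}\subset W_{n+w}$, (4) gives

$$W_n\subset\mathcal A_{n+w}+V.$$

By conjugation, $F_1,\dots,F_d$ are independent over $K^*$, and $V\subset K^*$. Hence $\sum_iF_iV$ has dimension $d\dim V$. This space lies in $W_{n+2w}$, so $\dim V\le n+2w$. It follows that $dn\le2n+3w$ for all $n$, which proves (12).

The algebra $\mathcal K$ has no nilpotents, because it consists of functions. Nonzero elements of $\mathcal A^*$ are not zero divisors, and so they are invertible in $\mathcal K$. Thus $\mathcal K$ contains $K^*$ and is closed under conjugation.

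*Step 3. If $\mathcal K=K$, then (a) holds.* Let $F\in\mathcal A$, and write $F^*=G_1/G_2$ with $G_1,G_2\in\mathcal A$. For $U\in G_2\mathcal A$ we have $F^*U\in H^2$, i.e., $P(FU^*)=0$. By (4), $G_2\mathcal A$ has finite codimension in $\mathcal A$. Therefore

$$\mathcal V=\{P(FU^*):U\in\mathcal A\}$$

is a finite-dimensional subspace of $\mathcal A$.

Let $e_v(s)=1/(s+\bar v)$ be the reproducing kernel at $v\in\Pi$, and let $U_j\in\mathcal A$ tend to $e_v$ in $H^2$. For every $s\in\Pi$,

$$P(FU_j^*)(s)=\langle Fe_s^*,U_j\rangle\to\langle Fe_s^*,e_v\rangle=\frac{F(s)-F(v)}{v-s}.$$

A finite-dimensional space is closed under pointwise limits, so all these divided differences belong to $\mathcal V$. A linear dependence among finitely many of them reads

$$F(s)\sum_j\frac{\alpha_j}{v_j-s}=\sum_j\frac{\alpha_jF(v_j)}{v_j-s}.$$

Thus $F$ is rational. Being in $H^2$, it is strictly proper and has its poles in the open left half-plane.

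The divided difference is now a rational function of $v$ with values in $\mathcal V$. If $-a$ is a pole of $F$, its leading Laurent coefficient at $v=-a$ is a nonzero multiple of $1/(s+a)$. Hence $1/(s+a)$ and all its powers belong to $\mathcal A$. This gives (a), with $S$ the set of all poles of elements of $\mathcal A$.

*Step 4. If $\dim_K\mathcal K=2$, the poles are fixed by an automorphism of infinite order.* Now $\mathcal K$ is either a quadratic extension of $K$ or $K\times K$. It is thus the algebra of meromorphic functions on a two-sheeted covering $C$ of $X$, which is either connected or consists of two copies of $X$.

Let $\iota$ interchange the sheets, so that $K$ consists of the $\iota$-invariant functions. Conjugation is induced by an antiholomorphic involution $\sigma$ of $C$, through $F^*(p)=\overline{F(\sigma p)}$. Then $K^*$ consists of the functions invariant under $\iota'=\sigma\iota\sigma$. Put $\tau=\iota\iota'$, and observe that

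$$\iota\tau\iota=\sigma\tau\sigma=\tau^{-1}. \tag{13}$$

In the group $\mathcal G$ generated by $\iota$ and $\iota'$, the powers of $\tau$ form a subgroup of index two. Let $\operatorname{sgn}$ be the corresponding character, so that $\operatorname{sgn}\iota=\operatorname{sgn}\iota'=-1$.

Let $p\in C$ be a pole of some element of $\mathcal A$. We claim that its stabilizer $\mathcal G_p$ is infinite. Suppose that it is finite, and define

$$\Lambda F=\sum_{g\in\mathcal G}\operatorname{sgn}(g)\,[F\circ g]_p,\qquad F\in\mathcal K,$$

where $[\,\cdot\,]_p$ denotes the principal part at $p$. Only finitely many terms are nonzero. Replacing $g$ by $\iota g$ or by $\iota'g$ shows that $\Lambda$ vanishes on $K$ and on $K^*$. Hence it vanishes on the algebra $\mathcal R$.

Choose a finitely generated subalgebra of $\mathcal R$ whose ring of fractions is $\mathcal K$ and which contains a function with a pole at $p$. By (A3), it has finite codimension in an algebra containing all functions whose only pole is $p$. Thus $\Lambda$ has finite rank on those functions.

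On the other hand, for every large $j$ there is a function $F_j$ whose only pole is $p$, of order exactly $j$. The coefficient of order $j$ in $\Lambda F_j$ is a nonzero multiple of

$$\sum_{g\in\mathcal G_p}\operatorname{sgn}(g)\chi(g)^{-j}, \tag{14}$$

where $\chi(g)$ is the derivative of $g$ at $p$.

We have $\operatorname{sgn}=\chi^j$ on $\mathcal G_p$ for infinitely many $j$. This is clear if $\operatorname{sgn}$ is trivial on $\mathcal G_p$. If it is not, then $C$ is connected, since on a disconnected $C$ elements of sign $-1$ interchange the components. In that case $\chi$ is faithful, $\mathcal G_p$ is cyclic, and each of its characters is a power of $\chi$. For all these $j$, the sum (14) is nonzero. Hence $\Lambda$ has infinite rank on the $F_j$, a contradiction.

Thus $\tau$ has infinite order, and a nonzero power of $\tau$ fixes $p$. The map $\tau$ preserves each component of $C$ and, by (13), has infinite order on each. By (A2), the components are spheres, and so $X$ is a sphere. Periodic points of a Möbius map of infinite order are fixed. We conclude that

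$$\text{all poles of elements of }\mathcal A\text{ on }C\text{ are fixed points of }\tau. \tag{15}$$

*Step 5. If $\dim_K\mathcal K=2$, then (b) holds.* Fix a nonzero $F\in\mathcal A$ and one of its poles $p$. Choose $\Psi$ with $K=\mathbb C(\Psi)$ and with a pole at $p$. Then $F$ is a rational function of $\Psi$ with a pole at infinity, so

$$|\Psi|\le c(1+|F|)\quad\text{in }\Pi. \tag{16}$$

All powers of $F$ are in $H^2$. Hence $\Psi$ is holomorphic and, after transfer to the unit disc, belongs to $H^q$ for every $q<\infty$. It is also one-to-one, because the dense subspace $\mathcal A\subset\mathbb C(\Psi)$ separates the points of $\Pi$. The lemma of Appendix B therefore applies to $\Psi$.

Suppose first that $C$ is connected. By (13), $\iota$ and $\sigma$ permute the fixed points of $\tau$. If there are two such points, $\iota$ interchanges them, since otherwise it would commute with $\tau$ and give $\tau^2=1$. The fixed points are thus $p$ and $\iota p$, possibly equal, and these are the poles of $\Psi$. By (15), $\mathcal A\subset\mathbb C[\Psi]$.

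The polar divisor $E=p+\iota p$ of $\Psi$ is invariant under $\sigma$, so it is also the polar divisor of $\Psi^*$. The six monomials of degree at most two in $\Psi,\Psi^*$ have poles bounded by $2E$. Such functions on the sphere form a space of dimension five. Taking the real or imaginary part of the resulting relation, we see that the boundary values of $\Psi$ satisfy a nontrivial real equation of degree at most two.

Suppose next that $C$ is disconnected, and use $z=\Psi$ as the coordinate on both components. The two nontrivial idempotents of $\mathcal K$ are indicators of complementary subsets $I_1,I_2$ of the axis, both of positive measure. They are real, so $\sigma$ preserves each component and acts on it by an antiholomorphic involution $\sigma_j$ of the $z$-sphere.

The relation $\Psi^*=\overline{\Psi\circ\sigma}$ says that $\sigma_j$ fixes $\Psi(i\omega)$ almost everywhere on $I_j$. Hence $\sigma_j$ is the reflection in a circle or line $\Gamma_j$ that contains these values. The map $\tau$ acts as $\sigma_2\sigma_1$ or its inverse. Thus $\Gamma_1\ne\Gamma_2$, and (15) gives $\sigma_1(\infty)=\sigma_2(\infty)$. It follows that $\Gamma_1,\Gamma_2$ are two concentric circles or two lines.

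Concentric circles are impossible. Indeed, the boundary of $\Psi(\Pi)$ on the sphere is connected and meets both circles, while part (i) of the lemma places it in $\Gamma_1\cup\Gamma_2\cup\{\infty\}$. So we have two lines, and again an equation of degree two. By part (ii), the lines are parallel. Then $\tau$ is a translation, and (15) gives $\mathcal A\subset\mathbb C[\Psi]$.

In both cases, part (ii) shows that $\Psi(\Pi)$ is a disc, the inside of an ellipse or parabola, or a strip. Since $F(s)\to0$ as $s\to+\infty$, (16) shows that $\Psi(\infty)$ is finite. Subtracting this value, we make $\Psi$ a conic map. All elements of $\mathcal A$ tend to zero as $s\to+\infty$, so $\mathcal A\subset\mathcal P$. The codimension is finite by (A3), applied to $X$. Finally, $\beta\ne0$, for otherwise $K=\mathbb C(s)=K^*$ and $\mathcal K=K$.

*Step 6. Exclusiveness and existence.* In case (a), $K=\mathbb C(s)$. In case (b), $K=\mathbb C(\Psi)$ and $\Psi$ is not rational. The cases therefore exclude each other.

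Every $\Psi$ occurs by Theorem 1. Given $S$, list its points as $-\alpha_0,-\alpha_1,\dots$, with repetitions allowed. In (5), take $a_n=\alpha_j$, where $2^j$ is the largest power of two dividing $n+1$. Every pole then recurs with bounded gaps. The product $\Phi_m\Phi_n$ lies in $B_nH^2$, so $c_{mn}^k=0$ for $k<n$. For fixed $m$, every sufficiently long block of the sequence contains $a_0,\dots,a_m$ with their multiplicities. Hence $\Phi_m\Phi_n\in\mathcal A_{n+w}$ with $w$ independent of $n$. This completes the proof of Theorem 2.

*Remark 2:* The codimension in (b) can be positive. Take $0<|\beta|<1/2$ and $z_1=-\gamma/\beta$. Since $Q(z_1)=|z_1|^2>0$, the function $\Psi-z_1$ is bounded and bounded away from zero. The algebra $(\Psi-z_1)\mathcal P$ is therefore dense.

Regard $Q$ as a polynomial in independent variables $z$ and $\zeta=\bar z$. The count leading to (9) shows that, for any polynomial $f$,

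$$\zeta f(z)\equiv h(z)+g(\zeta)\pmod Q,\qquad h(0)=g(0)=0,\quad\deg h\le\deg f+1.$$

The point $(z_1,0)$ is a zero of $Q$, so $h(z_1)=0$. Thus multiplication by $\Psi$ and its adjoint both preserve $(\Psi-z_1)\mathcal P$ and raise degrees by at most one. Orthonormalizing this algebra in the order of degree gives a banded basis.

## 5. Bases in Which the Indices Add

Rule (1) has one more feature, namely that the index $k$ stays close to $m+n$. We now impose this condition.

**Theorem 3.** Let $r\ge1$ be an integer. Let $\{\phi_n\}$ be an orthonormal basis of $L_2([0,\infty))$ such that every $\phi_m*\phi_n$ is a linear combination of the $\phi_k$ with

$$|k-m-n|\le r. \tag{17}$$

Then case (a) of Theorem 2 holds, and $S$ has at most $r$ points. This bound is attained for every $r$. If $r=1$, then

$$\phi_n(t)=\epsilon_n\sqrt\lambda\,e^{i\omega_0t}\,l_n(\lambda t)$$

for some $\lambda>0$, real $\omega_0$ and $|\epsilon_n|=1$.

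*Proof.* The basis is banded. For $n>k+r$, all coefficients $\langle\Phi_k\Phi_n^*,\Phi_m\rangle=\overline{c_{mn}^k}$ vanish. By (3) and (4), $\Phi_k^*\Phi_n\in\mathcal A$, and so $\Phi_k^*\in K$. Hence $\mathcal K=K$, and Step 3 gives (a).

For $n\ge r$, put $V_n=\mathcal A_{n-r+1}$. By (17), $V_mV_n\subset V_{m+n}$ and $V_n\mathcal A_j\subset\mathcal A_{j+n}$. Let $D_n(x)$ be the largest order of a pole at $x\in S$ among the elements of $V_n$. A generic $F\in V_n$ attains all these orders, so its degree is $\sum_xD_n(x)$. Counting dimensions and using (11), we obtain

$$n-r+1\le\sum_xD_n(x)\le n. \tag{18}$$

Moreover, $D_{m+n}\ge D_m+D_n$. Therefore,

$$\theta(x)=\lim_{n\to\infty}\frac{D_n(x)}n=\sup_{n\ge r}\frac{D_n(x)}n>0,$$

and $\sum_x\theta(x)\le1$ by Fatou's lemma. Since $D_n(x)$ is an integer not exceeding $n\theta(x)$, (18) yields

$$\sum_x\{n\theta(x)\}\le r-1,\qquad n\ge r, \tag{19}$$

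where the braces denote the fractional part.

Take $\nu\ge2$ points of $S$, so that $0<\theta(x)<1$ at each, and let $\varepsilon>0$ be small. By Dirichlet's approximation theorem, there are arbitrarily large $n$ for which all $\nu$ numbers $(n+1)\theta(x)$ are within $\varepsilon$ of integers. For such $n$, $\{n\theta(x)\}\ge1-\theta(x)-\varepsilon$. Now (19) gives $\nu-1-\nu\varepsilon\le r-1$, i.e., $\nu\le r$.

If $r=1$, there is one pole $-a$. By (18), $\mathcal A_n$ is spanned by $(s+a)^{-j}$, $1\le j\le n$. The basis is thus obtained by orthonormalizing $t^je^{-at}$, and it has the stated form.

To attain the bound, repeat $r$ distinct poles periodically in (5). Then $\Phi_{k+r}=B_r\Phi_k$, so it suffices to consider $0\le m\le n<r$. The product $\Phi_m\Phi_n$ lies in $B_nH^2\cap\mathcal A_{r+m+1}$. It involves only the indices $n\le k\le r+m$, and these satisfy (17). The proof is complete.

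If only the upper bound on $k$ is retained from (1), we obtain precisely the bases of Sec. 3.

**Corollary.** An orthonormal basis of $L_2([0,\infty))$ is banded and satisfies $c_{mn}^k=0$ for $k>m+n+1$ if and only if it is one of the bases of Theorem 1, up to factors of modulus one.

*Proof.* Sufficiency is (7). Conversely, $\Phi_0^j\in\mathcal A_j$ for all $j$, so $\mathcal A_n$ is spanned by $\Phi_0,\dots,\Phi_0^n$. In particular, $K=\mathbb C(\Phi_0)$. In case (a), this forces $\Phi_0=c/(s+a)$. In case (b), it forces $\Phi_0=c\Psi$. Either function is a conic map.

*Remark 3:* Completeness cannot be dropped, even for rule (1) itself. Let $B(s)=(s^2-s/2+1)/(s^2+s/2+1)$. The function $1-B$ has norm one and is orthogonal to $BH^2$. The functions $(1-B)B^n$ are therefore orthonormal, and their inverse transforms satisfy (1) exactly.

## 6. Concluding Remarks

The convolution property of the Laguerre functions has two parts, and they lead to different families. Approximate addition of indices forces a rational basis with finitely many poles. The band structure alone also admits rational bases with infinitely many poles, and bases built on ellipses, parabolas and strips. It admits no other type. In all these bases, connecting in cascade with a filter that has a finite expansion, or correlating with its impulse response, requires a bounded number of operations per coefficient.

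Theorem 2 describes the span of a banded basis. It does not list the individual bases within a given span, nor all the subalgebras that occur in case (b).

## Appendix A

The following standard results are used.

**(A1)** (Duren, 1970). Composition with a Möbius map of the disc onto $\Pi$ takes $\mathbb C+H^2$ into the space $H^2$ of the disc. A function in $H^1$ of the disc is the Poisson integral of its boundary values. Unless the function is zero, these values are nonzero almost everywhere. Composition with a holomorphic self-map of the disc preserves every $H^q$.

**(A2)** (Farkas and Kra, 1992). A finite extension of $\mathbb C(F)$ is the field of meromorphic functions on a compact Riemann surface. Its linear and conjugate-linear automorphisms are induced by holomorphic and antiholomorphic automorphisms of the surface, respectively. On a connected compact surface:

- For every point $p$ and every large $j$, some meromorphic function has a pole of order $j$ at $p$ and no other pole.
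- A finite group of automorphisms fixing $p$ acts faithfully on the tangent line at $p$.
- An automorphism with a fixed point has finite order, unless the surface is a sphere.

**(A3)** (Finiteness of the normalization of a reduced curve; Liu, 2002, Sec. 7.5). Let $C$ be a finite disjoint union of compact Riemann surfaces. Let finitely many meromorphic functions generate a unital algebra whose ring of fractions contains all meromorphic functions on $C$. Let $\Sigma$ be the set of poles of the generators. Then this algebra has finite codimension in the algebra of all meromorphic functions with poles only in $\Sigma$.

**(A4)** (Ransford, 1995, Chapter 4). Let $\Omega\ne\mathbb C$ be a simply connected plane domain. Its boundary on the sphere is connected. Every continuous function on that boundary has a continuous extension to the closure that is harmonic in $\Omega$.

## Appendix B

**Lemma.** Let $\Psi$ be holomorphic and one-to-one in $\Pi$, and suppose that, after transfer to the disc, it belongs to $H^q$ for every $q<\infty$. Put $\Omega=\Psi(\Pi)$. Let the boundary values of $\Psi$ lie almost everywhere in a closed set $\Gamma\subset\mathbb C$.

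(i) Every finite boundary point of $\Omega$ belongs to $\Gamma$.

(ii) Let $\Gamma=\{Q=0\}$, where $Q$ is a nonzero real polynomial of degree at most two. After multiplication by a real constant, $Q$ has the quadratic part $|z|^2-2\operatorname{Re}(\beta z^2)$ with $|\beta|\le1/2$, and $\Omega=\{Q<0\}$.

*Proof.* Suppose that $z_0\in\partial\Omega\setminus\Gamma$ is finite. Take a continuous function on the sphere that equals one at $z_0$ and vanishes on $\Gamma$. Let $u$ be the solution of the Dirichlet problem in $\Omega$ with these boundary data, given by (A4). Boundary values of a one-to-one map lie on the boundary of its image. The bounded harmonic function $u\circ\Psi$ therefore has zero boundary values almost everywhere. Hence $u=0$, which contradicts $u(z_0)=1$. This proves (i).

For (ii), write $Q(z)=\alpha|z|^2+\operatorname{Re}h(z)$, where $h$ is a polynomial of degree at most two. We may assume that $\alpha=0$ or $\alpha=1$. The function $\operatorname{Re}h(\Psi)$ equals the Poisson integral of its boundary values. Since $\Psi$ is not constant, $|\Psi|^2$ is strictly smaller than the Poisson integral of its boundary values.

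If $\alpha=0$, then $Q$ vanishes on the open set $\Omega$, which is impossible. Thus $\alpha=1$ and $Q<0$ in $\Omega$. By (i), $\Omega$ is a component of $\{Q<0\}$.

If $|\beta|>1/2$, then $\Gamma$ is a hyperbola or a pair of crossing lines, and every component of $\{Q<0\}$ contains an infinite sector. A conformal map of the disc onto that sector is the composition of the transferred $\Psi$ with a self-map of the disc. By (A1), it belongs to every $H^q$. This is false, since such a map has a singularity of power type. Hence $|\beta|\le1/2$. The set $\{Q<0\}$ is then convex, and so it equals $\Omega$.
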